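# ReLU Bandits of Arbitrary Width: The $\sqrt{2/\pi}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits on the unit sphere of $\mathbb R^d$ whose reward is a sum of ReLU neurons. We ask what fraction of the optimal reward can be earned when the network is too wide to be estimated. We give a polynomial-time algorithm, Power-ReLU, that finds a $(\sqrt{2/\pi}-\epsilon)$-optimal action in $\tilde O(d^2)$ rounds. It needs no bound on the width and no norm, separation or gap condition on the neurons. The exponent and the constant are both optimal. At constant signal-to-noise ratio, the best fraction that any policy can guarantee tends to $0$ when $T=o(d^2)$, and to exactly $\sqrt{2/\pi}$ when $d^2\,\mathrm{polylog}(d)\le T=o(d^6)$. The algorithm never estimates a neuron. It grows the covariance of a Gaussian action by running a power method on a decreasing sequence of matrices.

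## 1 Introduction

In a stochastic bandit problem, a learner chooses actions $x_t$, observes rewards $y_t=f(x_t)+\xi_t$, and competes with the best action for the unknown function $f$. For linear rewards on the unit sphere, the regret over $T$ rounds is $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011). Roughly $d^2$ rounds therefore suffice to earn most of the optimal reward.

Guarantees for neural rewards take effect much later. The kernel bound $\tilde O(T^{(2d-1)/(2d)})$ of Kassraie and Krause (2022) is informative only when $T$ is exponential in $d$. Xu, Bastani, Goel and Bastani (2024) obtain $\tilde O(\sqrt T)$ regret for
$$f(x)=\sum_{i\in[k]}(\theta_i^\top x)_+,\qquad x\in S^{d-1},\tag{1}$$
with unit-norm, separated neurons. Their method first locates every neuron and then runs a linear bandit. Its exploration phase lasts $\tilde\Theta(k^{13}d^3(\nu_*^{-8}\vee d^4))$ rounds, where $\nu_*$ is the distance from the optimal action to the nearest kink.

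Must a learner pay for the neurons before it can earn? Two features of (1), positive output weights and spherical actions, turn out to make almost 80% of the optimal reward available at the price of a linear bandit, however large $k$ is.

**Contribution.** Let $\mathrm{Val}(d,T)$ be the largest fraction of the optimal cumulative reward that a policy can guarantee over networks (1) of all widths, when the noise is comparable to the optimal reward. We prove that
$$\lim_{d\to\infty}\mathrm{Val}(d,\lceil d^\kappa\rceil)=\begin{cases}0,&0<\kappa<2,\\ \sqrt{2/\pi},&2<\kappa<6.\end{cases}$$

The main work is the upper bound on the number of rounds. *Power-ReLU reaches the fraction $\sqrt{2/\pi}-\epsilon$ in $d^2\,\mathrm{poly}(\log d,1/\epsilon)$ rounds, uniformly over all widths.* It applies in particular to the model of Xu et al., where it has no dependence on $k$, on the separation, or on $\nu_*$.

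*The matching lower bounds hold for policies with unlimited computation.* We also show that some constant loss is unavoidable at every polynomial horizon, so a width-free guarantee cannot target the exact optimum. For polynomial-time policies, a known hardness theorem extends the plateau at $\sqrt{2/\pi}$ to every $\kappa>2$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

### 1.1 Other Related Work

When the neurons are known, maximizing (1) is the little Grothendieck problem. Nesterov (1998) approximates it within $\sqrt{2/\pi}$ by semidefinite programming, and Briët et al. (2017) show that doing better is NP-hard. The relaxation in §3 is a form of that classical program. Our contribution is to attain its guarantee from nearly the fewest possible noisy function values, and to show that its constant is also a statistical barrier.

Bhattiprolu et al. (2021) use Gaussian covariance relaxations for quadratic maximization in an oracle model. Geometrically, we approximate the radius of a zonotope from its support function. For general convex bodies, polynomially many oracle calls give only a ratio of order $\sqrt{\log d/d}$ (Brieden et al., 2001). Diakonikolas et al. (2026) and Zheng (2026) learn positive networks in polynomial time from random examples. Small average prediction error is a different goal: our hard instances are nearly constant in $L^2$.

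The closest bandit results reach $\tilde O(d^2)$ rounds for *quadratic* rewards (Huang et al., 2021; Lattimore and Hao, 2021). The first of these uses the noisy power method of Hardt and Price (2014), as we do. Adil and Saranurak (2024) study power iteration for decreasing matrices chosen obliviously, whereas ours depend on the iterates. Growing a solution in small increments follows the continuous greedy method (Vondrák, 2008). Our lower bound combines hidden-direction moment matching (Diakonikolas et al., 2017) with the slow start of ridge bandits (Huang et al., 2021; Rajaraman et al., 2024).

## 2 Problem Formulation

**Notation.** Let $d\ge2$ and $\alpha=\sqrt{2/\pi}$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. A *density matrix* is a positive semidefinite matrix of trace one. The letter $C$ denotes universal constants.

The accuracy parameter $K$ is an integer with $K\ge C_0\log d$, where $C_0$ is a sufficiently large universal constant. The constants $C$ in the analysis do not depend on $C_0$, so we freely use $(dK)^C\le e^{K/2}$.

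**ReLU Neural Network.** A *network* is a function (1) with any finite $k$ and any $\theta_i\in\mathbb R^d$. It is nonnegative and extends homogeneously to $\mathbb R^d$. For any function $f$ we write $f^*=\max_{|x|=1}f(x)$.

**Assumptions.** We fix only the scale. Let $\mathcal F_d$ be the set of networks with $1/2\le f^*\le1$. The noise variables $\xi_t$ are i.i.d., centered and $1$-subgaussian.

**ReLU Bandit.** In round $t$ the policy plays $x_t\in S^{d-1}$ and observes $y_t=f(x_t)+\xi_t$. With standard Gaussian noise, define
$$\mathrm{Val}(d,T)=\sup_{\text{policies}}\ \inf_{f\in\mathcal F_d}\ \frac{\mathbb E\sum_{t\le T}f(x_t)}{Tf^*}.$$

## 3 Gaussian Relaxation for ReLU Neural Networks

We first consider an even network $H(x)=\sum_{j\in[m]}|w_j^\top x|$ with nonzero $w_j$ and $H^*\le2$. For a covariance matrix $\Sigma$, put
$$b_j(\Sigma)=\sqrt{w_j^\top\Sigma w_j},\qquad \Phi(\Sigma)=\sum_jb_j(\Sigma),\qquad G(\Sigma)=\sum_j\frac{w_jw_j^\top}{b_j(\Sigma)},$$
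where the last definition requires $\Sigma\succ0$. The following facts are classical.

**Lemma 3.1.**

(a) *If $g\sim N(0,\Sigma)$, then $\mathbb EH(g)=\alpha\Phi(\Sigma)$. Hence $\Phi(\Sigma)\le\alpha^{-1}H^*\sqrt{\operatorname{tr}\Sigma}$ and $\sum_j|w_j|\le C\sqrt d$.*

(b) $\|G(\Sigma)\|\,\Phi(\Sigma)\ge(H^*)^2$.

(c) *For vectors $a_j$ of any common dimension, $\|\sum_jw_ja_j^\top\|_F\le\alpha^{-1}H^*\max_j|a_j|$.*

By (a), it is enough to find $\Sigma$ of trace about one with $\Phi(\Sigma)$ at least about $H^*$. The gradient of $\Phi$ is $G/2$. By (b), adding covariance along a top eigenvector of $G$ raises $\Phi^2$ at rate at least $(H^*)^2$ per unit of trace, which is exactly the rate needed.

We track that eigenvector while $G$ changes. Set
$$\eta=K^{-2},\qquad\zeta=K^{-3},\qquad N=K^6,\qquad\Sigma_0=\frac{I}{K^2d},\qquad P_1=\frac Id .$$
Given density matrices $Q_s$ and numbers $\zeta_s\in[\zeta/2,2\zeta]$, define for $s\in[N]$
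$$\Sigma_s=\Sigma_{s-1}+\frac{Q_s}N,\qquad M_s=I+\eta G(\Sigma_s),\qquad P_{s+1}=\frac{M_sP_sM_s+\zeta_sI/d}{Z_s},\tag{2}$$
where $Z_s$ normalizes the trace to one. Here $P_s$ is the covariance of a power iterate, and $Q_s$ will be a low-rank sample of it.

**Proposition 3.2.** *Suppose that*
$$w_j^\top P_sw_j\le(1+1/K)\,w_j^\top Q_sw_j\qquad\text{for all }j\in[m],\ s\in[N].\tag{3}$$
*Then $\Phi(\Sigma_N)\ge H^*-9/K$.*

Both statements are proved in Appendix A. The number of steps is polynomial in $K$ alone, even though $\|G(\Sigma_0)\|$ can grow polynomially in $d$.

## 4 Algorithm for Wide ReLU Bandits

### 4.1 Algorithm Design

We first reduce to an even network. With $v=\frac12\sum_i\theta_i$,
$$\frac{f(x)+f(-x)}2=\frac12\sum_i|\theta_i^\top x|,\qquad\frac{f(x)-f(-x)}2=v^\top x.$$
Suppose we have an estimate with $|\hat v-v|\le1/K$. Then
$$H_0(x)=\frac12\sum_i|\theta_i^\top x|+|\hat v^\top x|$$
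is within $1/K$ of $F(x)=\max\{f(x),f(-x)\}$ on the sphere. Playing $\pm g/|g|$ and observing $y^\pm$ gives an unbiased estimate of $H_0(g)$:
$$\hat H(g)=|g|\,(y^++y^-)/2+|\hat v^\top g|.$$

By Lemma 3.1(a) and Lemma E.1, there is an even network $H$ with
$$m\le(dK)^C,\qquad \max_{|x|=1}|H(x)-H_0(x)|\le\beta:=d^{-1}K^{-12}.\tag{4}$$
The network $H$ appears only in the analysis. From now on, $w_j$, $\Phi$ and $G$ refer to it.

**Challenges.** To implement (2) we need products $G(\Sigma)z$. Estimating one with $\tilde O(d^2)$ samples requires perturbing the action substantially along $z$. This changes the matrix being measured to $G(\Sigma+\rho zz^\top)$. The resulting bias can swamp the useful component of a power iterate, which initially has size $d^{-1/2}$. We remove the bias by Richardson extrapolation in $\rho$.

For $i\in[K]$, let
$$\rho_i=i^2K^{-11},\qquad \lambda_i=\prod_{l\in[K]\setminus\{i\}}\frac{l^2}{l^2-i^2}.$$
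Draw independent $\omega\sim N(0,I)$, $\tau\sim N(0,1)$ and $g'\sim N(0,\Sigma-\Sigma_0)$, and put
$$g=\frac{\omega}{K\sqrt d}+g'+\sqrt{\rho_i}\,\tau z,\qquad U_i=\frac{K\sqrt d}{\alpha\sqrt{\rho_i}}\,\hat H(g)\,\tau\,\omega .$$
Let $\bar U_i$ be the average of $n=d^2K^{29}$ independent copies of $U_i$, and define $\mathrm{Mult}(\Sigma,z)=\sum_i\lambda_i\bar U_i$.

**Definition 4.1.** A vector $z$ is *tame* for $\Sigma$ if $|z|\le K$ and $|w_j^\top z|\le K^4b_j(\Sigma)$ for all $j$.

**Proposition 4.2.** *Let $\Sigma\succeq\Sigma_0$ with $\operatorname{tr}\Sigma\le2$, and let $z$ be tame for $\Sigma$. For each fixed $p\in\mathbb R^d$, with probability at least $1-e^{-K}$,*
$$\big|p^\top(\mathrm{Mult}(\Sigma,z)-G(\Sigma)z)\big|\le K^{-4}|p|/\sqrt d .$$

The proof is in Appendix B.

The second challenge is dependence, since the iterates determine the matrices that later multiply them. We therefore run many iterates, called *particles*, in groups. Each group is used once to update $\Sigma$ and is then discarded. The survivors remain nearly Gaussian given the matrices, and the covariance just added makes them tame.

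### 4.2 Power-ReLU Algorithm

> **Algorithm 1: Power-ReLU** (input $K$)
>
> 1. For each coordinate $i$, play $e_i$ and $-e_i$ for $dK^3$ rounds each. Let $\hat v_i$ be half the difference of the two average rewards.
> 2. Create $N$ groups of $r=K^4$ independent $N(0,I/d)$ particles.
> 3. For $s=1,\dots,N$:
>    - Using group $s$, compute $c_s=\frac1r\sum|z|^2$ and $Q_s=\frac1{rc_s}\sum zz^\top$.
>    - Set $\Sigma_s=\Sigma_{s-1}+Q_s/N$ and discard group $s$.
>    - For each remaining particle $z$, put $\bar z=z/\sqrt{c_s}$. Replace $z$ by $\bar z+\eta\,\mathrm{Mult}(\Sigma_s,\bar z)$ plus a fresh $N(0,\zeta I/d)$ vector.
> 4. Draw $2K^3$ vectors $g\sim N(0,\Sigma_N)$. Play each action $\pm g/|g|$ for $K^3$ rounds, and return the action $\hat x$ with the best average.

**Theorem 4.3.** *Algorithm 1 uses $O(d^2K^{46})$ rounds and $d^3K^{O(1)}$ arithmetic operations. For every network with $f^*\le1$, of any width, with probability at least $1-e^{-K/2}$,*
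$$f(\hat x)\ge\sqrt{2/\pi}\,f^*-C/K .$$

*Proof Sketch.* Couple each particle to a Gaussian copy that uses exact matrix products. By Proposition 4.2, the injected noise dominates the estimation error in every direction $w_j$. The particles therefore stay tame and (3) holds. Proposition 3.2 and Lemma 3.1(a) then show that Step 4 finds a good action. Appendix C gives the full proof.

We have not optimized the power of $K$. Committing to $\hat x$ bounds the regret against $(\alpha-\epsilon)f^*$ uniformly in $T$.

**Corollary 4.4.** *Let $\epsilon\in(0,1/2)$. There are $T_0=O(d^2(\epsilon^{-1}+\log d)^{47})$ and a policy such that, for all $T$ and all $f\in\mathcal F_d$,*
$$\mathbb E\sum_{t\le T}f(x_t)\ge(\sqrt{2/\pi}-\epsilon)\,f^*\,(T-T_0).$$
*The same holds for the unnormalized networks of Xu et al., with a known number $k$ of unit-norm neurons.*

## 5 Lower Bounds

**Theorem 5.1.**

(a) $\mathrm{Val}(d,T)\le C(T/d^2)^{1/4}$.

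(b) *For every $\epsilon\in(0,1/4]$, $\ \mathrm{Val}(d,T)\le\sqrt{2/\pi}+\epsilon+C_\epsilon\sqrt{T/d^6}$.*

(c) *For every $\kappa>0$, $\ \limsup_{d\to\infty}\mathrm{Val}(d,\lceil d^\kappa\rceil)<1$.*

(d) *Fix $\epsilon,\kappa>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time policy guarantees the fraction $\sqrt{2/\pi}+\epsilon$ on $\mathcal F_d$ at horizon $\lceil d^\kappa\rceil$ for all large $d$.*

The proof is in Appendix D. In (b), the neurons are Gaussian except along a hidden direction. Their coordinate in that direction is almost a random sign, but a rare large value makes its first five moments Gaussian. The reward is then flat to sixth order near the equator, while its peak is higher by a factor close to $\sqrt{\pi/2}$.

Taking $K=\lceil C_0\log d\rceil$ in Theorem 4.3 gives the threshold.

**Corollary 5.2.** *As $d\to\infty$, $\mathrm{Val}(d,T)\to0$ if $T=o(d^2)$, and $\mathrm{Val}(d,T)\to\sqrt{2/\pi}$ if $d^2\log^{47}d\le T=o(d^6)$.*

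## 6 Conclusion

Up to the factor $\sqrt{2/\pi}$ in reward and logarithmic factors in the number of rounds, a sum of arbitrarily many ReLUs on the sphere is as easy to optimize as a linear function. Improving this factor by any constant raises the cost from $\tilde O(d^2)$ to $\Omega(d^6)$ rounds.

We have not determined whether a computationally unbounded policy can beat $\sqrt{2/\pi}$ at some horizon $d^\kappa$ with $\kappa\ge6$. It would also be useful to reduce the power of $K$, which is far too large for practice.

## A Proof of Proposition 3.2

### A.1 Intuition

We bound $\sum_s\log Z_s$ over a block of steps in two ways. It is at most a multiple of the increase in $\Phi$, plus a second-order term whose total over the run is small. It is also at least the growth of a power method applied to the last matrix of the block. The latter bound uses the fact that $G(\Sigma_s)$ decreases with $s$.

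**Lemma A.1.** *If $M_1\succeq\dots\succeq M_L\succ0$, then $\|M_L\cdots M_1\|\ge\|M_L\|^L$.*

### A.2 Proof of Proposition 3.2

Write $b_{j,s}$, $\Phi_s$ and $G_s$ for the values at $\Sigma_s$. With $E_s=\|G_sP_s^{1/2}\|_F^2$,
$$Z_s=1+2\eta\operatorname{tr}(G_sP_s)+\eta^2E_s+\zeta_s .$$
Condition (3) states that
$$w_j^\top P_sw_j\le(1+1/K)N(b_{j,s}^2-b_{j,s-1}^2).\tag{5}$$

**Step 1.** Divide (5) by $b_{j,s}$ and sum over $j$. Since $b_{j,s-1}\le b_{j,s}$,
$$\operatorname{tr}(G_sP_s)\le2(1+1/K)N(\Phi_s-\Phi_{s-1}).\tag{6}$$

**Step 2.** Let $a_j\in\mathbb R^{dN}$ concatenate the vectors $P_s^{1/2}w_j/b_{j,s}$ for $s\in[N]$. Then $\sum_sE_s=\|\sum_jw_ja_j^\top\|_F^2$. By (5) and $1-x\le-\log x$,
$$|a_j|^2\le2N\sum_s\Big(1-\frac{b_{j,s-1}^2}{b_{j,s}^2}\Big)\le2N\log\frac{b_{j,N}^2}{b_{j,0}^2}\le2N\log(2K^2d)\le2NK.$$
Lemma 3.1(c) and $H^*\le2$ now give
$$\sum_sE_s\le13NK.\tag{7}$$

**Step 3.** We have $\|G_s\|\le K\sqrt d\sum_j|w_j|\le CKd$, so $Z_s\le Cd^2$. The term $\zeta_sI/d$ in (2) therefore ensures $P_s\succeq e^{-K}I$ for every $s$.

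Split $[N]$ into $K^2$ consecutive blocks $\mathcal B_i$ of length $L=K^4$. Iterate $P_{s+1}\succeq M_sP_sM_s/Z_s$ across block $i$ and take traces. The matrices $M_s$ decrease, so Lemma A.1 gives
$$\sum_{s\in\mathcal B_i}\log Z_s\ge2L\log(1+\eta\|G_{iL}\|)-K.$$
Apply $\log Z_s\le Z_s-1$ and (6), and divide by $4\eta N=4L$:
$$(1+1/K)(\Phi_{iL}-\Phi_{(i-1)L})\ge\tfrac12\log(1+\eta\|G_{iL}\|)-\gamma_i,\tag{8}$$
where $\gamma_i=(K+2\zeta L+\eta^2\sum_{s\in\mathcal B_i}E_s)/(4L)\ge0$. By (7), $\sum_i\gamma_i\le4/K$.

**Step 4.** Let $i_0$ be the last index in $\{0,\dots,K^2\}$ with $\Phi_{i_0L}\ge H^*\sqrt{i_0}/K$. For $i>i_0$, Lemma 3.1(b) gives $\eta\|G_{iL}\|\ge H^*/(K\sqrt i)$. Using $\log(1+x)\ge x-x^2/2$,
$$\tfrac12\log(1+\eta\|G_{iL}\|)\ge\frac{H^*}{K}\big(\sqrt{i+1}-\sqrt i\big)-\frac1{K^2i}.$$
Sum (8) over $i>i_0$, using $\sqrt{i_0+1}\le\sqrt{i_0}+1$ and $\sum_{i\le K^2}1/i\le K$. This yields
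$$(1+1/K)(\Phi_N-\Phi_{i_0L})\ge H^*-H^*\sqrt{i_0}/K-7/K.$$
By the choice of $i_0$, we get $(1+1/K)\Phi_N\ge H^*-7/K$. Since $H^*\le2$, the claim follows. ∎

### A.3 Proof of Lemma A.1

Let $\mu=\|M_L\|$, let $z_L$ be a unit top eigenvector of $M_L$, and set $z_{s-1}=M_sz_s$. We show by downward induction that $z_s^\top M_sz_s\ge\mu|z_s|^2$. This holds at $s=L$. If it holds at $s\ge2$, then log-convexity of $q\mapsto z_s^\top M_s^qz_s$ gives
$$\frac{z_{s-1}^\top M_{s-1}z_{s-1}}{|z_{s-1}|^2}\ge\frac{z_s^\top M_s^3z_s}{z_s^\top M_s^2z_s}\ge\frac{z_s^\top M_sz_s}{|z_s|^2}\ge\mu .$$
By Cauchy–Schwarz, $|z_{s-1}|\ge\mu|z_s|$ for every $s$. Hence $\|M_1\cdots M_L\|\ge\mu^L$, and transposing proves the lemma. ∎

### A.4 Proof of Lemma 3.1

For (a), use $\mathbb E|w_j^\top g|=\alpha b_j(\Sigma)$ and $H(g)\le H^*|g|$. The last assertion is the case $\Sigma=I$.

For (b), Cauchy–Schwarz gives $H(x)^2\le(x^\top G(\Sigma)x)\,\Phi(\Sigma)$.

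For (c), take any matrix $V$ with $\|V\|_F=1$. Then $\sum_jw_j^\top Va_j\le\max_j|a_j|\cdot\Phi(VV^\top)$, and (a) applies. ∎

## B Proof of Proposition 4.2

Assume $|p|=1$. The $\lambda_i$ are the Lagrange weights for extrapolation to $0$ from the nodes $\rho_i$. They satisfy
$$|\lambda_i|=\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le2,\qquad\text{so}\qquad\Gamma:=\sum_i|\lambda_i|\frac{K\sqrt d}{\alpha\sqrt{\rho_i}}\le CK^{15/2}\sqrt d .$$
Also $\mathbb E|g|^2=\operatorname{tr}\Sigma+\rho_i|z|^2\le3$.

**Step 1.** Let $X,X_1,X_2$ be centered and jointly Gaussian, with $X_1$ and $X_2$ uncorrelated. Regressing $X_1$ and $X_2$ on $X$, and using $\mathbb E|X|^3=2\alpha(\operatorname{Var}X)^{3/2}$, gives
$$\mathbb E\big[|X|X_1X_2\big]=\alpha\,\frac{\operatorname{Cov}(X,X_1)\operatorname{Cov}(X,X_2)}{\sqrt{\operatorname{Var}X}}.$$
Apply this with $X=w_j^\top g$, $X_1=\tau$ and $X_2=p^\top\omega$. If $\hat H$ were replaced by $H$, the mean of $U_i$ would be $G(\Sigma+\rho_izz^\top)z$. By (4), this replacement changes $\mathbb E\,p^\top\mathrm{Mult}(\Sigma,z)$ by at most $C\beta\Gamma\le CK^{-9/2}/\sqrt d$.

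**Step 2.** Write $b_j=b_j(\Sigma)$ and $\phi_j(\rho)=(b_j^2+\rho(w_j^\top z)^2)^{-1/2}$. Tameness gives $|\phi_j^{(K)}(\rho)|/K!\le K^{8K}/b_j$ for $\rho\ge0$. Since $\rho_i\le K^{-9}$, the Lagrange remainder formula yields
$$\Big|\phi_j(0)-\sum_i\lambda_i\phi_j(\rho_i)\Big|\le\frac{K^{8K}}{b_j}\prod_i\rho_i\le\frac{K^{-K}}{b_j}.$$
Multiply by $w_j(w_j^\top z)$ and sum over $j$:
$$\Big|G(\Sigma)z-\sum_i\lambda_iG(\Sigma+\rho_izz^\top)z\Big|\le K^{4-K}\sum_j|w_j|\le K^{-5}/\sqrt d .$$

**Step 3.** We have $|\hat H(g)|\le|g|(2+|\xi^+|+|\xi^-|)$, where $\xi^\pm$ are the two noise terms. Thus $|\hat H(g)\,\tau\,p^\top\omega|$ is bounded by a product of four factors, each with $L^{4K}$ norm at most $C\sqrt K$. By Hölder's inequality its $L^K$ norm is at most $CK^2$.

By Lemma E.2, the centered variable $p^\top\mathrm{Mult}(\Sigma,z)-\mathbb E\,p^\top\mathrm{Mult}(\Sigma,z)$ has $L^K$ norm at most
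$$C\Gamma K^{5/2}/\sqrt n\le CK^{-9/2}/\sqrt d.$$
By Markov's inequality, it exceeds $e$ times this bound with probability at most $e^{-K}$. For $C_0$ large, the three errors sum to at most $K^{-4}/\sqrt d$. ∎

## C Proof of Theorem 4.3

### C.1 Proof of the Theorem

There are at most $N^2r=K^{16}$ calls to Mult, each using $2Kn=2d^2K^{30}$ rounds. This dominates the number of rounds. Since $\Sigma_s-\Sigma_0$ is stored as a sum of at most $Nr$ rank-one matrices, each round costs $dK^{O(1)}$ operations.

With probability at least $1-2de^{-K}$, every coordinate of $\hat v-v$ is at most $1/(K\sqrt d)$ in absolute value. Condition on such a $\hat v$ and fix $H$ as in (4). Then $|H-F|\le2/K$ on the sphere, and $H^*\le2$. (If $H_0=0$, then $f^*\le1/K$ and there is nothing to prove.)

**Step 1: the target event.** Put $A_s=M_s/\sqrt{c_s}$, and define
$$Y_1=I/d,\qquad Y_{s+1}=A_sY_sA_s+\zeta I/d,\qquad P_s=Y_s/\operatorname{tr}Y_s .$$
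These $P_s$ satisfy (2) with $\zeta_s=\zeta c_s/\operatorname{tr}Y_s$.

Let $\mathcal W=\{w_1,\dots,w_m,e_1,\dots,e_d\}$, and write $z_s$ for the position of a particle at the start of iteration $s$. Let $\mathcal E_s$ be the event that
$$\Big|\frac1r\sum_{\text{group }s}\frac{(w^\top z_s)^2}{w^\top Y_sw}-1\Big|\le\frac1{3K}\qquad\text{for all }w\in\mathcal W .$$
On $\mathcal E_s$, summing over the coordinate vectors gives $|c_s/\operatorname{tr}Y_s-1|\le1/(3K)$. Hence $\zeta_s\in[\zeta/2,2\zeta]$, and (3) holds at step $s$.

**Step 2: Gaussian copies.** Fix $q\in[N]$. The schedule of rounds is deterministic, so every random draw and noise variable in the main loop belongs to one predetermined particle. Condition on all the randomness of groups $1,\dots,q-1$, and suppose $\mathcal E_1,\dots,\mathcal E_{q-1}$ hold. This fixes $c_s,\Sigma_s,A_s$ for $s<q$ and $Y_s$ for $s\le q$. It leaves the law of the randomness of group $q$ unchanged.

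For a particle in group $q$, let $z_s^\circ$ have the same starting point and injected Gaussian vectors, but use exact matrix products. Then $z_s^\circ\sim N(0,Y_s)$, independently across particles. Define
$$\Delta_l=\mathrm{Mult}(\Sigma_l,\bar z_l)-G(\Sigma_l)\bar z_l,\qquad B_{s,l}=A_{s-1}\cdots A_{l+1},$$
where an empty product is $I$. Then
$$z_s-z_s^\circ=\eta\sum_{l<s}B_{s,l}\Delta_l,\qquad Y_s\succeq\frac\zeta d\sum_{l<s}B_{s,l}B_{s,l}^\top .\tag{9}$$

Outside an event of probability $(dK)^Ce^{-K}$, the following hold for all particles of group $q$, all $w\in\mathcal W$, all $s\le q$ and all $l<s$:

1. $(w^\top z_s^\circ)^2\le2K\,w^\top Y_sw$.
2. If $\bar z_l$ is tame for $\Sigma_l$, then $|w^\top B_{s,l}\Delta_l|\le K^{-4}|B_{s,l}^\top w|/\sqrt d$.
3. The root mean square of $w^\top z_q^\circ/\sqrt{w^\top Y_qw}$ over the group is within $CK^{-3/2}$ of $1$.

Items 1 and 3 are Gaussian concentration bounds. Item 2 is Proposition 4.2, applied conditionally on the particle's own past. The vector $B_{s,l}^\top w$ is fixed by our conditioning on the earlier groups.

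**Step 3: tameness.** We use induction on $s$. Suppose $\bar z_l$ is tame for $\Sigma_l$ for all $l<s$. By (9), item 2 and Cauchy–Schwarz,
$$|w^\top(z_s-z_s^\circ)|\le\eta K^{-4}\sqrt{N/\zeta}\,\sqrt{w^\top Y_sw}=K^{-3/2}\sqrt{w^\top Y_sw}.\tag{10}$$
If $s<q$, then (10), item 1 and $\mathcal E_s$ give $(w^\top\bar z_s)^2\le4K\,w^\top P_sw$. Summing over the coordinate vectors gives $|\bar z_s|^2\le4K$. Taking $w=w_j$ and using (3) gives
$$(w_j^\top\bar z_s)^2\le8KN\,b_j(\Sigma_s)^2\le K^8b_j(\Sigma_s)^2 .$$
So $\bar z_s$ is tame, and the induction continues.

At $s=q$, (10) and item 3 imply $\mathcal E_q$, by the triangle inequality in $\mathbb R^r$. A union bound over $q$ shows that all the events $\mathcal E_q$ hold except with probability $(dK)^Ce^{-K}$. Proposition 3.2 then gives $\Phi(\Sigma_N)\ge f^*-11/K$.

**Step 4: rounding.** Let $g\sim N(0,\Sigma_N)$, so that $\mathbb E|g|^2=1+K^{-2}$. Lemma 3.1(a) gives $\mathbb EF(g)\ge\alpha f^*-C/K$. Put $\vartheta=\alpha f^*-C'/K$ for a large universal constant $C'$. We may assume $\vartheta>0$, since $f\ge0$.

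Then $\mathbb E[F(g)-\vartheta|g|]\ge1/K$, while $F(g)-\vartheta|g|\le|g|$. By Cauchy–Schwarz,
$$\mathbb P\big(F(g/|g|)>\vartheta\big)\ge\frac1{2K^2}.$$
Hence some candidate has reward above $\vartheta$, except with probability $e^{-K}$. Each candidate's average reward is accurate to $\sqrt2/K$, except with probability $2e^{-K}$. The failure probabilities in the whole proof sum to at most $(dK)^Ce^{-K}\le e^{-K/2}$. ∎

### C.2 Proof of Corollary 4.4

Take $K$ to be a large constant multiple of $\epsilon^{-1}+\log d$, run Algorithm 1, and then play $\hat x$ forever. Since $f\ge0$ and $f^*\ge1/2$, the first claim follows.

For unit-norm neurons, evaluating at $\theta_1$ and averaging over $N(0,I/d)$ show that
$$\max\{1,k/\sqrt{2\pi d}\}\le f^*\le k.$$
Run Algorithm 1 on the rewards $y_t/B$ for each of the $O(\log d)$ values $B=k2^{-i}$ in this interval. One of them satisfies $f^*\le B\le2f^*$, and the rescaled noise is still $1$-subgaussian. Play each output $K^3$ times and commit to the best. Except with probability $O(e^{-K}\log d)$, this selection loses at most $C/K\le Cf^*/K$. ∎

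## D Proof of Theorem 5.1

### D.1 Part (a)

We use the van Trees argument. Draw $u\sim N(0,I/(2d))$ and let $f_u(x)=(u^\top x)_+$. Condition on the policy's internal randomness. The gradient in $u$ of the log joint density of $(u,y_1,\dots,y_T)$ is, almost everywhere,
$$S=-2du+\sum_t\xi_t\,\mathbf 1(u^\top x_t>0)\,x_t,\qquad\text{so}\qquad\mathbb E|S|^2\le2d^2+T .$$

Let $\hat u$ be the posterior mean of $u$. Integration by parts gives $\mathbb E\,S^\top(\hat u-u)=d$. Hence $\mathbb E|\hat u-u|^2\ge d^2/(2d^2+T)$, and
$$\mathbb E|\hat u|^2=\tfrac12-\mathbb E|\hat u-u|^2\le\frac{T}{4d^2}.$$
Since $\mathbb Ey_t^2\le3/2$,
$$\mathbb Ef_u(x_t)^2=\mathbb E[y_tx_t^\top u]=\mathbb E[y_tx_t^\top\hat u]\le\sqrt T/d .$$
The expected reward per round is therefore at most $(T/d^2)^{1/4}$. The event $f_u\in\mathcal F_d$ is the event $1/2\le|u|\le1$, whose probability is bounded below by a universal constant. This proves (a). ∎

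### D.2 Parts (b) and (c)

**Lemma D.1.** *Let $D\ge4$ be even. Let $a$ be a symmetric random variable with $\mathbb Ee^{a^2/4}<\infty$ and $\mathbb E|a|\ge\alpha$, whose moments of order less than $D$ equal those of $N(0,1)$. Then*
$$\mathrm{Val}(d,T)\le\frac{\alpha}{\mathbb E|a|}+C_{a,D}\sqrt{T/d^D}.$$

*Proof.* Let $\phi(s)=\mathbb E|sa+\sqrt{1-s^2}\,Z|$, where $Z\sim N(0,1)$ is independent of $a$. For a unit vector $u$, put $\theta=au+(I-uu^\top)\omega$ with an independent $\omega\sim N(0,I)$. On the sphere, define
$$f_u(x)=\tfrac32\,\mathbb E(\theta^\top x)_+=\tfrac34\,\phi(u^\top x).$$
Since $\phi\le1$ and $\phi(1)=\mathbb E|a|$, we have $\frac12<\frac34\mathbb E|a|\le f_u^*\le\frac34$.

By Lemma E.1, $f_u$ is a uniform limit of members of $\mathcal F_d$, which can even be taken with neurons of equal norm. Under Gaussian noise, a policy's expected reward is continuous in the uniform norm of $f$, by Pinsker's inequality. It therefore suffices to bound its performance on some $f_u$.

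Expand $|z|=\sum_jc_jh_j(z)$ in orthonormal Hermite polynomials, so that $c_0=\alpha$ and $|c_j|\le1$. By Lemma E.3,
$$\phi(s)=\sum_jc_js^j\,\mathbb Eh_j(a)\qquad\text{for }|s|\le1/2,$$
and the numbers $\mathbb Eh_j(a)$ are bounded. They vanish for $1\le j<D$. Thus $|\phi(s)-\alpha|\le C_{a,D}|s|^D$, and this bound extends to $[-1,1]$ because $0\le\phi\le1$.

Let $\mathbb P_u$ and $\mathbb P_0$ be the laws of the history under $f_u$ and under the constant reward $3\alpha/4$. Draw $u$ uniformly from the sphere. For each unit $x$, the average of $(u^\top x)^{2D}$ is at most $C_Dd^{-D}$. Hence
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_u)=\frac12\sum_t\mathbb E_{\mathbb P_0}\big(f_u(x_t)-\tfrac34\alpha\big)^2$$
has average at most $C_{a,D}T/d^D$.

Under $\mathbb P_0$, the mean of $T^{-1}\sum_tf_u(x_t)$, averaged over $u$, is at most $3\alpha/4+C_{a,D}d^{-D/2}$. By Pinsker's inequality, passing to $\mathbb P_u$ adds at most $C_{a,D}\sqrt{T/d^D}$. Choose $u$ attaining at most this average, and divide by $f_u^*$. ∎

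For (b), take $D=6$ and a symmetric $a$ with
$$a^2=\begin{cases}1-\epsilon&\text{with probability }2/(2+\epsilon^2),\\1+2/\epsilon&\text{with probability }\epsilon^2/(2+\epsilon^2).\end{cases}$$
Then $\mathbb Ea^2=1$, $\mathbb Ea^4=3$ and $\mathbb E|a|\ge\sqrt{1-\epsilon}\ge\alpha$. Since $\alpha/\sqrt{1-\epsilon}\le\alpha+\epsilon$, Lemma D.1 gives (b).

For (c), take an even $D>\max\{\kappa,2\}$. On $[-1,1]$, let $\psi$ be $|z|$ minus its $L^2[-1,1]$ projection onto the polynomials of degree less than $D$. Set $\psi=0$ elsewhere. This function is even, bounded and nonzero. For small $c>0$, the standard Gaussian density plus $c\psi$ is a density with the required moments, and $\mathbb E|a|=\alpha+c\int\psi^2>\alpha$. Lemma D.1 gives (c). ∎

### D.3 Part (d)

Briët et al. (2017, Theorem 1.3) prove that, for every fixed $\epsilon>0$, approximating $\max_{|x|=1}\|Wx\|_1$ within a factor greater than $\alpha+\epsilon$ is NP-hard.

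If $W$ has rows $w_j$, then $\|Wx\|_1$ is the network with neurons $\pm w_j$. Its maximum lies between $\max_j|w_j|$ and $\sum_j|w_j|$, so one of logarithmically many dyadic rescalings belongs to $\mathcal F_d$. Simulate the policy on each rescaling and keep the best action played.

This action achieves a ratio that is at most $1$ and has mean at least $\alpha+\epsilon$. The ratio therefore exceeds $\alpha+\epsilon/2$ with probability at least $\epsilon/2$. Repeating the simulation gives $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

## E Useful Lemmas

**Lemma E.1** (Maurey sampling). *Let $\psi$ be $|\cdot|$ or $(\cdot)_+$, and let $\theta$ be a random vector with $0<R=\mathbb E|\theta|<\infty$. For each $m$, there are vectors $\theta_1,\dots,\theta_m$ of norm $R/m$ such that*
$$\max_{|x|=1}\Big|\sum_j\psi(\theta_j^\top x)-\mathbb E\psi(\theta^\top x)\Big|\le\frac{4R}{\sqrt m}.$$

*Proof.* Sample the directions independently from the law of $\theta/|\theta|$ weighted by $|\theta|/R$. The sum is then unbiased. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the expected error is at most $4\,\mathbb E|\sum_j\varepsilon_j\theta_j|\le4R/\sqrt m$, where the $\varepsilon_j$ are independent random signs. ∎

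The last two lemmas are standard.

**Lemma E.2** (Marcinkiewicz–Zygmund). *For i.i.d. centered $X_1,\dots,X_n$ and $q\ge2$,*
$$\Big\|\frac1n\sum_iX_i\Big\|_{L^q}\le C\sqrt{q/n}\,\|X_1\|_{L^q}.$$

**Lemma E.3** (Mehler; Cramér). *Let $h_j$ be the orthonormal Hermite polynomials for $N(0,1)$, and let $\psi=\sum_jc_jh_j$ be square integrable. For $|s|<1$, $z\in\mathbb R$ and $Z\sim N(0,1)$,*
$$\mathbb E\,\psi\big(sz+\sqrt{1-s^2}\,Z\big)=\sum_jc_js^jh_j(z),\qquad |h_j(z)|\le1.09\,e^{z^2/4}.$$
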